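# Least favorable measures for robust utility maximization in incomplete market models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study robust utility maximization in a semimartingale market that admits an equivalent local martingale measure, for a convex set $\mathcal Q$ of priors dominated by a reference measure. We give a necessary and sufficient condition for one prior $Q_0$ to yield the robust value function for every increasing concave utility function. This removes market completeness from the reduction theorem of Schied (2005). If $Q_0$ is equivalent to the reference measure, the utility is strictly concave and the value is finite, then the optimal strategies also agree, provided that the market is complete or the indirect utility under each prior grows sublinearly. An example shows that this proviso cannot be omitted. In one-factor diffusion models with a nonnegative, nondecreasing Sharpe ratio and uncertain factor drift, we show that the lowest drift is least favorable, whatever the correlation. Finally, we answer in the negative a question of Schied on drift uncertainty under local volatility.

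## 1 Introduction

The duality theory of Kramkov and Schachermayer [10], [11] solves the problem of optimal investment for an agent who knows the law of the market. An agent who only knows a set $\mathcal Q$ of candidate laws is commonly described, following Gilboa and Schmeidler [5], by the functional
$$X\longmapsto \inf_{Q\in\mathcal Q}E_Q[U(X)].\tag{1}$$

For complete markets, Schied [16, Theorem 2.2] showed that maximizing (1) is equivalent to maximizing expected utility under a single prior $Q_0$, whenever $Q_0$ is equivalent to the pricing measure and least favorable against it in the sense of Huber and Strassen [8]. The same $Q_0$ serves for every $U$. In the complete case a converse is also known; see the journal version of [16] and the survey [4]. Bernard, Junike, Lux and Vanduffel [1] extended the reduction to more general preferences, again with one pricing measure.

In incomplete markets, the duality results of Gundel [6] and Schied and Wu [17] provide worst-case priors that depend on $U$ and on the initial capital. Independence of $U$ is known in more special situations. One is the existence of a least favorable *pair*, as in [8]; see Saha and Ramdas [15] for recent work on pairs, and Kramkov and Sîrbu [12] for the related condition with a single prior. Another is the setting of Kim and Wong [9], where drift and volatility range over a fixed deterministic set. Their priors are not dominated, and we do not cover that case.

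Here we determine exactly when the value function reduces to that of one prior, for a convex dominated set $\mathcal Q$ in an arbitrary market with an equivalent local martingale measure. The condition is that each prior can be told apart from each martingale measure at least as well as $Q_0$ can be told apart from *some* measure in the closure of the martingale measures. This is a comparison of binary experiments in the sense of Blackwell [3]. We need no compactness of $\mathcal Q$ and, for the value function, no smoothness or growth condition on $U$. In the spirit of Le Cam's deficiency [13], we also characterize when the reduction holds up to a given factor in the initial capital. The rearrangement argument of [16] is replaced by minimax arguments. These tools are classical, and Bernard and Sturm [2] use related ones for cost-efficiency without model uncertainty.

The condition is strictly weaker than the existence of a least favorable pair. We verify it by a coupling in one-factor diffusion models with a monotone Sharpe ratio and uncertain factor drift. Robust problems in factor models were treated for HARA utility by Hernández-Hernández and Schied [7].

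Section 2 contains the model and the main theorem. Section 3 begins with equivalent forms of our condition and then treats factor models, local volatility, and a counterexample concerning optimal strategies. The main theorem is proved in Section 4.

## 2 Main results

The market consists of a bond with constant price and $d$ risky assets. Their prices form a semimartingale $S$ on $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},P)$, where the usual conditions hold, $\mathcal F_0$ is trivial and $\mathcal F=\mathcal F_T$. Let $\mathcal X(x)$ be the set of nonnegative processes $X=X_0+\int\xi\,dS$ with $X_0\le x$. Let $\mathcal M$ be the convex set of probability measures $R\approx P$ under which every $X\in\mathcal X(1)$ is a local martingale. **We assume $\mathcal M\neq\emptyset$.** The market is complete if $\mathcal M=\{\hat P\}$.

Let $\mathcal C(x)$ consist of all $g\in L^0_+$ such that $g\le X_T$ for some $X\in\mathcal X(x)$. The superhedging theorem (see [10, Section 4]) states that, for $g\in L^0_+$,
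$$g\in\mathcal C(x)\iff \sup_{R\in\mathcal M}E_R[g]\le x.\tag{2}$$
Hence $\mathcal C(x)$ is convex, closed and bounded in probability. We identify measures with their $P$-densities and write $\overline{\mathcal M}$ for the closure of $\mathcal M$ under convergence in probability. This set is convex, and its elements have mass at most one.

**Throughout, $\mathcal Q$ is a convex set of probability measures $Q\ll P$.** Convexity is no restriction, since (1) is unchanged by passing to the convex hull. A *utility function* is any nondecreasing concave $U:(0,\infty)\to\mathbb R$, with $U(0):=U(0+)$. An expectation equals $-\infty$ if the negative part is not integrable. The *robust problem* and the *standard problem under $Q$* have the value functions
$$u(x)=\sup_{X\in\mathcal X(x)}\inf_{Q\in\mathcal Q}E_Q[U(X_T)],\qquad u_Q(x)=\sup_{X\in\mathcal X(x)}E_Q[U(X_T)].$$
In [16] it is also required that $\inf_QE_Q[U(X_T)\wedge0]>-\infty$. This does not change the values, because $X$ can be approximated by $\varepsilon x+(1-\varepsilon)X$.

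For finite measures $Q,R\ll P$ and $t>0$, let
$$e(Q,R;t):=E\Big[\frac{dQ}{dP}\wedge t\frac{dR}{dP}\Big]=\min_{A\in\mathcal F}\big(Q[A^c]+tR[A]\big).$$
This is the smallest weighted error of a test between $Q$ and $R$.

**Definition 2.1** *Let $\gamma\ge1$. A measure $Q_0\in\mathcal Q$ is $\gamma$-least favorable with respect to $\mathcal M$ if for every $Q\in\mathcal Q$ and $R\in\mathcal M$ there exists $R_0\in\overline{\mathcal M}$ such that*
$$e(Q_0,R_0;\gamma t)\ge e(Q,R;t)\qquad\text{for all }t>0.\tag{3}$$
*If $\gamma=1$, we call $Q_0$ least favorable.*

The measure $R_0$ may depend on $Q$ and $R$, but not on $t$. A least favorable pair corresponds to an $R_0$ that depends on neither.

**Theorem 2.2** *Let $Q_0\in\mathcal Q$.*

(a) *$Q_0$ is least favorable if and only if $u(x)=u_{Q_0}(x)$ for every utility function and every $x>0$. More generally, $Q_0$ is $\gamma$-least favorable if and only if*
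$$u(x)\le u_{Q_0}(x)\le u(\gamma x)\qquad\text{for every utility function and every }x>0.$$

(b) *Suppose that $Q_0\approx P$ is least favorable, $U$ is strictly concave and $u(x)<\infty$. Then every solution of the robust problem solves the standard problem under $Q_0$. The converse holds if the market is complete, or if*
$$\lim_{w\uparrow\infty}\frac{u_Q(w)}{w}=0\qquad\text{for each }Q\in\mathcal Q.\tag{4}$$
*Under (4), both problems have a solution, and its terminal wealth is a.s. unique.*

Condition (4) is the condition of [11], imposed on each prior. It holds, for instance, if $U$ is bounded above. Section 3.3 shows that it cannot be omitted in incomplete markets, even for $U(x)=\sqrt x$.

In a complete market, Definition 2.1 reduces to the definition in [16]. Thus Theorem 2.2 contains the main theorem of that paper.

**Lemma 2.3** *Let $\mathcal M=\{\hat P\}$, let $Q_0\in\mathcal Q$ be equivalent to $P$, and put $\pi=d\hat P/dQ_0$. Then $Q_0$ is least favorable if and only if*
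$$Q_0[\pi\le t]\le Q[\pi\le t]\qquad\text{for all }Q\in\mathcal Q,\ t>0.\tag{5}$$

**Proof:** Put $z_0=1/\pi$ and $z=dQ/d\hat P$. Then (5) says that $Q[z_0<t]\le Q_0[z_0<t]$ for all $t$. If it holds, then
$$e(Q,\hat P;t)\le Q[z_0<t]+t\hat P[z_0\ge t]\le e(Q_0,\hat P;t).$$
Conversely, let $Q_0$ be least favorable. By convexity of $\mathcal Q$, the function $s\mapsto\hat E[(z_0+s(z-z_0))\wedge t]$ on $[0,1]$ is maximal at $0$. If $\hat P[z_0=t]=0$, its derivative there is $Q[z_0<t]-Q_0[z_0<t]$, which is therefore nonpositive. The remaining values of $t$ follow by left continuity. $\square$

## 3 Examples

We start with the characterization on which both the examples and the main proof rest. Let $\mathcal U_0$ be the convex cone of finite sums $\sum_i a_i(x\wedge k_i)$ with $a_i\ge0$ and $k_i>0$.

**Proposition 3.1** *For probability measures $Q_0,Q\ll P$ and $\gamma\ge1$, the following are equivalent.*

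(a) *For every $R\in\mathcal M$ there is $R_0\in\overline{\mathcal M}$ satisfying (3).*

(b) *$u_{Q_0}(1)\le u_Q(\gamma)$ for all $U\in\mathcal U_0$.*

(c) *For every $X\in\mathcal X(1)$ there is $\tilde X\in\mathcal X(\gamma)$ with $E_Q[\tilde X_T\wedge k]\ge E_{Q_0}[X_T\wedge k]$ for all $k>0$.*

The proof needs two standard lemmas. We use *convex compactness* [18, Theorem 3.1]: if $K\subset L^0_+$ is convex, closed and bounded in probability, then every family of closed convex subsets of $K$ with the finite intersection property has a common point.

**Lemma 3.2** *Let $K\ne\emptyset$ be such a set and let $A\neq\emptyset$ be convex. Let $F:K\times A\to\mathbb R$ be concave and continuous in probability in the first variable, and affine in the second. Then $\max_K\inf_AF=\inf_A\sup_KF$.*

**Proof:** Take $c<\inf_A\sup_KF$ and $a_1,\dots,a_n\in A$. Suppose that no $g\in K$ satisfies $F(g,a_i)\ge c$ for all $i$. Then $(c,\dots,c)$ lies outside the convex set
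$$\{r\in\mathbb R^n\mid\text{there is }g\in K\text{ with }r_i\le F(g,a_i)\text{ for all }i\}.$$
Separation gives a probability vector $p$ with $F(g,\sum p_ia_i)\le c$ for all $g$, which contradicts the choice of $c$. So the closed convex sets $\{F(\cdot,a)\ge c\}$, for $a\in A$ and $c<\inf_A\sup_KF$, have the finite intersection property. Any common point attains the value $\inf_A\sup_KF$. $\square$

For $U\in\mathcal U_0$ and $y\ge0$, put
$$V(y)=\sup_{x\ge0}\,[U(x)-xy],\qquad U^*(y)=U(\infty)-V(y).$$
The function $U^*$ is concave, nondecreasing and piecewise linear, vanishes at $0$, and eventually equals $U(\infty)$. So $U^*\in\mathcal U_0$, and biconjugation gives $U^{**}=U$. Hence $U\mapsto U^*$ is a bijection of $\mathcal U_0$.

For $\Psi=\sum_jc_j(\cdot\wedge s_j)\in\mathcal U_0$ and measures $Q,R$ with $P$-densities $z,h$, let
$$J_\Psi(Q,R):=E_Q[\Psi(h/z)]=\sum_jc_js_j\,e(Q,R;1/s_j).$$
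This is linear in $\Psi$ and concave in $R$. By dominated convergence it is continuous in $h$ for convergence in probability.

**Lemma 3.3** *Let $U\in\mathcal U_0$ and $Q\ll P$, and put $v_Q(y)=\sup_{x>0}[u_Q(x)-xy]$. For $y\ge0$ and $x>0$,*
$$v_Q(y)=U(\infty)-\sup_{R\in\mathcal M}J_{U^*}(Q,yR),\qquad u_Q(x)=\inf_{y\ge0}[v_Q(y)+xy].$$
*Here $\mathcal M$ may be replaced by $\overline{\mathcal M}$.*

**Proof:** We argue as in [10]. Let $U$ be constant on $[k,\infty)$. Apply Lemma 3.2 to $F(g,R)=E_Q[U(g)]-yE_R[g]$ on $\{0\le g\le k\}\times\mathcal M$. By (2), $\sup_g\inf_RF=v_Q(y)$. Pointwise maximization gives $\sup_gF(g,R)=U(\infty)-J_{U^*}(Q,yR)$. This proves the first formula. The second holds because $u_Q$ is finite, concave and nondecreasing. The last assertion follows from the continuity of $J_{U^*}$. $\square$

**Proof of Proposition 3.1:** (a)$\Leftrightarrow$(b): The cone $\mathcal U_0$ is invariant under rescaling of the argument. So (b) is equivalent to $u_{Q_0}(x)\le u_Q(\gamma x)$ for all $x>0$ and $U\in\mathcal U_0$. By Lemma 3.3, this is equivalent to $v_{Q_0}(\gamma y)\le v_Q(y)$ for all $y\ge0$ and $U\in\mathcal U_0$, and hence to
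$$\sup_{R_0\in\overline{\mathcal M}}\big[J_\Psi(Q_0,\gamma R_0)-J_\Psi(Q,R)\big]\ge0\qquad\text{for all }R\in\mathcal M,\ \Psi\in\mathcal U_0.$$
For fixed $R$, Lemma 3.2 on $\overline{\mathcal M}\times\mathcal U_0$ shows that this holds if and only if a single $R_0$ makes the bracket nonnegative for all $\Psi$. The latter is (3).

(b)$\Leftrightarrow$(c): Clearly (c) implies (b). For the converse, apply Lemma 3.2 to $F(g,U)=E_Q[U(g)]-E_{Q_0}[U(X_T)]$ on $\mathcal C(\gamma)\times\mathcal U_0$. $\square$

### 3.1 Factor models with uncertain drift

Let the filtration be generated by independent $P$-Brownian motions $W$ and $B$, and let
$$dS_t=S_t\,\sigma(Y_t)\big(dW_t+\lambda(Y_t)\,dt\big),\qquad dY_t=b(Y_t)\,dt+a(Y_t)\,dW_t+c(Y_t)\,dB_t,\tag{6}$$
with $S_0>0$. The functions $a,b,c,\lambda,\sigma$ are locally Lipschitz on an open interval $I$, and $c\ge0$, $\lambda\ge0$, $\sigma>0$. We assume that $Y$ does not leave $I$ and, as always, that $\mathcal M\ne\emptyset$. An example is the Heston model under the Feller condition, with a Sharpe ratio that is a positive multiple of the volatility.

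Every $Q\approx P$ has a density $\mathcal E(\int\eta\,dW+\int\zeta\,dB)_T$. Let $\mathcal Q$ be any convex set of such measures that contains $P$ and whose members satisfy
$$\eta\ge0,\qquad\zeta\ge0,\qquad a(Y)\,\eta=0.\tag{7}$$
Thus the factor drift may exceed $b(Y)$ in an arbitrary path-dependent way wherever $c(Y)>0$. If $a=0$, the Sharpe ratio may also exceed $\lambda(Y)$.

**Proposition 3.4** (a) *If $\lambda$ is nondecreasing, then $P$ is least favorable.*

(b) *Suppose that $I=\mathbb R$, that $a,b,c,\lambda$ and all their derivatives are bounded, and that $\inf c>0$. Suppose also that, for some constant $\bar\zeta>0$, the set $\mathcal Q$ contains all measures with $\eta=0$ and $0\le\zeta\le\bar\zeta$. Then $P$ is least favorable only if $\lambda$ is nondecreasing.*

**Proof:** (a) Fix $Q\in\mathcal Q$ and $R\in\mathcal M$. Let $W^Q=W-\int\eta\,dt$, $B^Q=B-\int\zeta\,dt$ and $\ell=\lambda(Y)+\eta$. By (7),
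$$dY=\big(b(Y)+c(Y)\zeta\big)dt+a(Y)\,dW^Q+c(Y)\,dB^Q.$$
Martingale representation gives $dR/dQ=\mathcal E(N)_T$, where $N=-\int\ell\,dW^Q-\int\nu\,dB^Q$ for some predictable $\nu$. We work under $Q$ on an extension carrying an independent Brownian motion $W'$. The idea is to recover the $P$-model by diluting $W^Q$ with this noise.

*Step 1: A copy of the $P$-model.* For $\varepsilon\in(0,1)$ and $y\in I$, put
$$\kappa_t(y)=1\wedge\frac{\lambda(y)+\varepsilon}{\ell_t+\varepsilon},\qquad\varphi_t(y)=\big(\arccos\kappa_t(y)-\varepsilon\big)^+.$$
The map $r\mapsto(\arccos r-\varepsilon)^+$ is Lipschitz on $[0,1]$. So $\varphi_t(\cdot)$ is Lipschitz on compact subsets of $I$, with constants independent of $(t,\omega)$. Hence the system
$$dY^0=b(Y^0)\,dt+a(Y^0)\,dW^0+c(Y^0)\,dB^Q,\qquad dW^0=\cos\varphi_t(Y^0_t)\,dW^Q+\sin\varphi_t(Y^0_t)\,dW',$$
with $Y^0_0=Y_0$, has a unique solution until $Y^0$ leaves $I$. After that time, let $dW^0=dW^Q$. By Lévy's theorem, $(W^0,B^Q)$ is a planar Brownian motion. Pathwise uniqueness for (6) now shows that $Y^0$ never leaves $I$, and that $(W^0,B^Q,Y^0)$ has the $P$-law of $(W,B,Y)$.

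*Step 2: $Y^0\le Y$.* Let $\Delta=Y^0-Y$, and stop when $Y$ or $Y^0$ leaves a compact subset of $I$. Below, $L$ denotes constants that depend on this subset and on $\varepsilon$. The drift of $\Delta$ is at most $L|\Delta|$. Its martingale part has the differential
$$\big(a(Y^0)-a(Y)\big)dW^0+\big(c(Y^0)-c(Y)\big)dB^Q+a(Y)\,d(W^0-W^Q).$$
Where $a(Y_t)\ne0$ we have $\eta_t=0$, hence $\varphi_t(Y_t)=0$ and $\varphi_t(Y^0_t)\le L|\Delta_t|$. Moreover,
$$d\langle W^0-W^Q\rangle=2\big(1-\cos\varphi_t(Y_t^0)\big)dt\le\varphi_t(Y^0_t)^2dt.$$
Thus $d\langle\Delta\rangle\le L\Delta^2dt$, and the local time of $\Delta$ at zero vanishes [14, Lemma IX.3.3]. Tanaka's formula and Gronwall's lemma give $\Delta^+=0$ up to the stopping time. Exhausting $I$ proves the claim.

*Step 3: Comparison of values.* Since $\lambda$ is nondecreasing, $\lambda(Y^0)\le\lambda(Y)\le\ell$. Therefore $0\le\ell_t\kappa_t(Y^0_t)-\lambda(Y^0_t)\le\varepsilon$. As $|\cos\varphi_t-\kappa_t|\le\varepsilon$, the process
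$$\delta_t:=\ell_t\cos\varphi_t(Y^0_t)-\lambda(Y^0_t)$$
satisfies $|\delta|\le\varepsilon(1+\ell)$. Put $Z^\varepsilon=\mathcal E(N+\int\delta\,dW^0)$. Then $Z^\varepsilon_T\to dR/dQ$ in probability as $\varepsilon\downarrow0$, and
$$d\langle Z^\varepsilon,W^0\rangle=-Z^\varepsilon\lambda(Y^0)\,dt.$$

Any $X\in\mathcal X(1)$ has the form $X_0+\int\vartheta\,(dW+\lambda(Y)dt)$, where $\vartheta$ is a predictable functional of $(W,B)$. Substituting $(W^0,B^Q)$ for $(W,B)$ gives a process $X'$ with the $P$-law of $X$. By Itô's formula, $Z^\varepsilon X'$ is a nonnegative local martingale. So, for $U\in\mathcal U_0$ and $\mu\ge0$,
$$E_P[U(X_T)]=E_Q[U(X'_T)]\le E_Q[V(\mu Z^\varepsilon_T)]+\mu.$$
Since $V$ is bounded and continuous, the right side converges to $U(\infty)-J_{U^*}(Q,\mu R)+\mu$. Take the infimum over $R$ and $\mu$, and the supremum over $X$. Lemma 3.3 gives $u_P(1)\le u_Q(1)$, and Proposition 3.1 completes the proof of (a).

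(b) Let $U=\log$ and $f=\lambda^2$. For $\eta=0$ we have $u_Q(1)=\frac12E_Q\int_0^Tf(Y_t)\,dt$. If $\lambda$ is not nondecreasing, then $f'<0$ on some nondegenerate compact interval $J$. Choose $\zeta_t=\bar\zeta\,1_{\{t>T-h,\ Y_{T-h}\in J\}}$. Applying Dynkin's formula twice on $[T-h,T]$ gives
$$u_Q(1)-u_P(1)=\tfrac14h^2\,E_P\Big[1_J(Y_{T-h})\big(\bar\zeta\,(cf')(Y_{T-h})+O(h)\big)\Big],$$
with a uniform error term. By ellipticity, $P[Y_{T-h}\in J]>0$. So $u(1)\le u_Q(1)<u_P(1)$ for small $h$, and $P$ is not least favorable by Theorem 2.2(a). $\square$

**Remark 3.5** In general, no single $R_0$ can be used here. Let $a=0$, let $\lambda$ be bounded, and let $A=\int_0^T\lambda(Y_t)^2dt$ be nonconstant. Suppose that one $R_0$, with density $h_0$, satisfies (3) with $\gamma=1$ for $Q=Q_0=P$ and all $R$. Then $h_0$ dominates every $h=dR/dP$ in the sense of second-order stochastic dominance. In particular, $E[\log h_0]\ge E[\log h]$ and $E[1/h_0]\le E[1/h]$.

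Take $Z=\mathcal E(-\int\lambda(Y)dW)_T$. As $1/Z\in\mathcal C(1)$, we have $E[h_0/Z]\le1$, so the first inequality with $h=Z$ forces $h_0=Z$. But $h=Ze^{A/2}/E[e^{A/2}]$ also belongs to $\mathcal M$, and $E[1/h]=E[e^{A/2}]^2<E[e^A]=E[1/Z]$. This contradicts the second inequality. $\diamond$

### 3.2 Local volatility with uncertain drift

By [16, Proposition 3.3], the drift with the smallest market price of risk is least favorable when the volatility is deterministic and a continuity condition holds. The discussion after that result asks whether this remains true for local volatility. To our knowledge, failure has so far been reported for path-dependent coefficients; see [4] and the journal version of [16]. It also occurs for smooth, time-homogeneous local volatility.

Let $\sigma$ be smooth and nondecreasing, with $\sigma=1/8$ on $(-\infty,0]$ and $\sigma=2$ on $[1/64,\infty)$. Consider the complete market
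$$dS_t=S_t\big(\sigma(L_t)\,dW_t+\alpha_t\,dt\big),\qquad L=\log S.$$
Let $\mathcal Q$ consist of the laws with a predictable drift $\alpha_t\in[1,3]$.

**Proposition 3.6** *For all sufficiently large $T$, this set $\mathcal Q$ has no least favorable measure.*

**Proof:** The density $z=dQ/d\hat P$ of a least favorable measure is minimal in the convex order. It therefore minimizes both
$$2\hat E[-\log z]=\hat E\int_0^T\frac{\alpha_t^2}{\sigma(L_t)^2}\,dt\qquad\text{and}\qquad H(Q):=2\hat E[z\log z]=E_Q\int_0^T\frac{\alpha_t^2}{\sigma(L_t)^2}\,dt.$$
Write $Q^1,Q^3$ for the measures with constant drifts $1,3$. The first functional is minimized only by $Q^1$. So it suffices to show $H(Q^3)<H(Q^1)$.

Under $Q^3$, the process $L$ has drift at least $1$ and bounded volatility. Hence $L_t\to\infty$ and $H(Q^3)/T\to9/4$.

Under $Q^1$, the process $L$ is positive recurrent, with invariant density proportional to
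$$m(x)=\sigma(x)^{-2}\exp\Big(\int_0^x\big(2\sigma(r)^{-2}-1\big)\,dr\Big).$$
The $m$-mass of $(-\infty,0]$ is $64/127>1/2$. The masses of $[0,1/64]$ and $[1/64,\infty)$ are at most $e^2$ and $e^2/2$. So $(-\infty,0]$ has invariant probability at least $1/(1+3e^2)>1/24$. The ergodic theorem gives $\liminf_T H(Q^1)/T\ge64/24>9/4$. $\square$

This is model (6) with $Y=-L$, $c=0$ and $\eta=(\alpha-1)/\sigma$, and $H(Q)/2$ is the value of the logarithmic investor with unit capital. So the last condition in (7) cannot simply be dropped.

### 3.3 The role of the growth condition

**Proposition 3.7** *There are a two-period market and a line segment $\mathcal Q$ of equivalent measures, containing a least favorable measure $Q_0$, with the following property. For $U(x)=\sqrt x$ and $x=1$, the standard problem under $Q_0$ has a finite value and a solution, but the robust problem has no solution.*

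**Proof:** Let $\Omega$ consist of a point $\omega_0$ and the pairs $(n,j)$ with $n\ge1$ and $j\in\{1,2,3\}$. Prices do not move in the first period. At time $1$ it is revealed whether $\omega_0$ has occurred and, if not, the value of $n$. On $\omega_0$ nothing further happens. On branch $n$, the three states are traded at Arrow prices $p_{n,j}$.

Starting from $\rho_0=1$ and $p_{1,2}=1/8$, define
$$r_n=2^{-n-4}\rho_{n-1},\qquad\rho_n=r_n\rho_{n-1},\qquad p_{n,3}=4r_n^2,\qquad p_{n+1,2}=p_{n,3}/2,$$
and $p_{n,1}=1-p_{n,2}-p_{n,3}$. Then $p_{n,1}\ge3/4$, $p_{n,3}\le p_{n,2}$ and $\rho_n/p_{n,3}=2^{n+2}$.

Under $P=Q_0$, branch $n$ has probability $2^{-n}r_n$, and its states have weights proportional to $(\rho_{n-1}p_{n,1},\ p_{n,2},\ p_{n,3}/r_n)$. The remaining mass, which exceeds $1/2$, is placed on $\omega_0$. Let $\mathcal Q$ be the segment from $Q_0$ to
$$Q_1=Q_0+\sum_{n\ge1}2^{-n-1}\big(\delta_{(n,2)}-\delta_{\omega_0}\big).$$

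Let $U$ be strictly concave, increasing and continuously differentiable, with $U(0)$ finite and $U'(0)=\infty$. Maximizing branch by branch under $Q_0$ gives wealth $1$ at $\omega_0$ and wealth levels $x_{n,j}>0$ determined by
$$\sum_jp_{n,j}x_{n,j}=1,\qquad\rho_{n-1}U'(x_{n,1})=U'(x_{n,2})=U'(x_{n,3})/r_n.\tag{8}$$
The expected utility of this payoff under $Q_1$, minus that under $Q_0$, is
$$D(U)=\sum_n2^{-n-1}\big(U(x_{n,2})-U(1)\big).$$

*We claim that $D(U)\ge0$ if $U$ is bounded.* Normalize $U(1)=0$. Take any $m$ with $x_{m,2}=1-\theta<1$. Put $s=U'(1-\theta)$ and $w_n=1+\theta/(2p_{n,3})$. Call an index $n$ *good* if $U'(w_n)\ge\rho_ns$. By concavity, a good index satisfies
$$U(w_n)\ge(w_n-1)\rho_ns=2^{n+1}\theta s.\tag{9}$$

The index $m$ is good. Indeed, (8) gives $x_{m,1}\le1-\theta$, hence $x_{m,3}\ge w_m$, and so $U'(w_m)\ge r_ms\ge\rho_ms$.

Next, suppose that $n$ is good and $x_{n+1,2}<w_n$. Then $U'(x_{n+1,2})\ge\rho_ns$, so $x_{n+1,1}\le1-\theta$ by (8). The budget equation yields
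$$p_{n+1,3}(x_{n+1,3}-1)\ge\tfrac34\theta-p_{n+1,2}(w_n-1)=\tfrac12\theta.$$
Hence $U'(w_{n+1})\ge U'(x_{n+1,3})\ge\rho_{n+1}s$, and $n+1$ is good.

Since $U$ is bounded, (9) shows that there are only finitely many good indices. So some good $n$ has $x_{n+1,2}\ge w_n$. By (9), the term of $D(U)$ with index $n+1$ is at least $\theta s/2\ge-U(x_{m,2})/2$. As $m$ was arbitrary, the positive terms of $D(U)$ sum to at least $\frac12\sup_mU(x_{m,2})^-$. The negative terms have at most this total size, which proves the claim.

Thus $u_Q(1)\ge u_{Q_0}(1)$ for all $Q\in\mathcal Q$ and all bounded $U$ of the above type. Every element of $\mathcal U_0$ is a uniform limit of such functions. By Proposition 3.1, $Q_0$ is least favorable.

Now let $U(x)=\sqrt x$. Wealth on branch $n$ is at most $1/p_{n,3}=1/(4r_n^2)$, so $u_{Q_0}(1)<\infty$, and (8) gives the unique optimal terminal wealth under $Q_0$. It satisfies $x_{n,2}=r_n^2x_{n,3}\le1/4$, whence $D(U)\le-1/4$. Its robust utility is therefore below $u_{Q_0}(1)$, which equals $u(1)$ by Theorem 2.2(a). By the first assertion of Theorem 2.2(b), no other payoff can solve the robust problem. $\square$

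## 4 Proof of Theorem 2.2

**Proof of (a).** The inequality $u\le u_{Q_0}$ is trivial. Suppose that $u_{Q_0}(1)\le u(\gamma)$ for all utility functions. Then Proposition 3.1(b) holds for every $Q\in\mathcal Q$, so $Q_0$ is $\gamma$-least favorable.

Conversely, let $Q_0$ be $\gamma$-least favorable. First take $U\in\mathcal U_0$. Lemma 3.2 on $\mathcal C(\gamma x)\times\mathcal Q$, followed by Proposition 3.1 and rescaling, gives
$$\max_{g\in\mathcal C(\gamma x)}\inf_{Q\in\mathcal Q}E_Q[U(g)]=\inf_{Q\in\mathcal Q}u_Q(\gamma x)\ge u_{Q_0}(x)\qquad\text{for all }x>0.\tag{10}$$

Now let $U$ be an arbitrary utility function. Fix $\varepsilon\in(0,1)$ and $X\in\mathcal X(x)$ with $E_{Q_0}[U(X_T)]>-\infty$. The function $G(w)=U(\varepsilon x+w)-U(\varepsilon x)$ is continuous, concave and nondecreasing on $[0,\infty)$, and $G(0)=0$. Let $U_n$ interpolate $G$ linearly on the grid of mesh $2^{-n}$ in $[0,n]$ and be constant beyond $n$. Then $U_n\in\mathcal U_0$ and $U_n\uparrow G$.

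By (10) with capital $(1-\varepsilon)x$, there is $g_n\in\mathcal C(\gamma(1-\varepsilon)x)$ such that
$$\inf_{Q\in\mathcal Q}E_Q[U_n(g_n)]\ge E_{Q_0}\big[U_n\big((1-\varepsilon)X_T\big)\big].$$
Since $\varepsilon x+g_n\in\mathcal C(\gamma x)$, it follows that
$$u(\gamma x)\ge U(\varepsilon x)+E_{Q_0}\big[U_n\big((1-\varepsilon)X_T\big)\big].$$
Monotone convergence and concavity now give
$$u(\gamma x)\ge E_{Q_0}\big[U\big(\varepsilon x+(1-\varepsilon)X_T\big)\big]\ge\varepsilon U(x)+(1-\varepsilon)E_{Q_0}[U(X_T)].$$
Let $\varepsilon\downarrow0$ and take the supremum over $X$ to obtain $u(\gamma x)\ge u_{Q_0}(x)$. The first assertion of (a) is the case $\gamma=1$. $\square$

**Proof of (b).** If $X$ solves the robust problem, then $E_{Q_0}[U(X_T)]\ge u(x)=u_{Q_0}(x)$. So $X$ solves the standard problem. The latter has at most one optimal terminal wealth, because its value is finite, $U$ is strictly concave and $Q_0\approx P$.

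Suppose that the market is complete and that $X$ solves the standard problem. Then $X_T$ is a nonincreasing function of $\pi=d\hat P/dQ_0$; this is [16, Proposition 4.1(b)] for the singleton $\{Q_0\}$. By Lemma 2.3, $\pi$ is stochastically largest under $Q_0$. Hence $E_Q[U(X_T)]\ge E_{Q_0}[U(X_T)]=u(x)$ for all $Q\in\mathcal Q$, and $X$ solves the robust problem.

Finally, assume (4). By the uniqueness just shown, it suffices to prove that the robust problem has a solution. Normalize $U(1)=0$ and fix $Q\in\mathcal Q$. Following the idea of [11], we show that $\{U(g)^+\mid g\in\mathcal C(x)\}$ is uniformly $Q$-integrable.

For $g_1,\dots,g_n\in\mathcal C(x)$, the maximum $1\vee g_1\vee\dots\vee g_n$ belongs to $\mathcal C(1+nx)$. So $M_n:=\max_{i\le n}U(g_i)^+$ satisfies
$$E_Q[M_n]\le u_Q(1+nx)<\infty.$$
If uniform integrability failed, there would be $\delta>0$ such that, for every $Q$-integrable $M\ge0$, some $g\in\mathcal C(x)$ has $E_Q[(U(g)^+-M)^+]\ge\delta$. Choosing $g_n$ in this way for $M=M_{n-1}$, with $M_0=0$, would give $E_Q[M_n]\ge n\delta$ for all $n$. This contradicts (4).

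Uniform integrability of the positive parts and Fatou's lemma for the negative parts show that $g\mapsto E_Q[U(g)]$ is upper semicontinuous on $\mathcal C(x)$ for convergence in probability. Therefore the sets
$$\Big\{g\in\mathcal C(x)\ \Big|\ \inf_{Q\in\mathcal Q}E_Q[U(g)]\ge u(x)-1/n\Big\},\qquad n\ge1,$$
are nonempty, closed, convex and decreasing. By convex compactness they have a common point $g$. Any $X\in\mathcal X(x)$ with $X_T\ge g$ solves the robust problem. $\square$

## References

[1] Bernard, C., Junike, G., Lux, T., Vanduffel, S. *Cost-efficient payoffs under model ambiguity.* arXiv:2207.02948.

[2] Bernard, C., Sturm, S. *Cost-efficiency in incomplete markets.* arXiv:2206.12511.

[3] Blackwell, D. *Equivalent comparisons of experiments.* Ann. Math. Statist. 24, 265–272 (1953).

[4] Föllmer, H., Schied, A., Weber, S. *Robust preferences and robust portfolio choice.* In: Mathematical Modelling and Numerical Methods in Finance, 29–88. Elsevier (2009).

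[5] Gilboa, I., Schmeidler, D. *Maxmin expected utility with non-unique prior.* J. Math. Econ. 18, 141–153 (1989).

[6] Gundel, A. *Robust utility maximization for complete and incomplete market models.* Finance Stoch. 9, 151–176 (2005).

[7] Hernández-Hernández, D., Schied, A. *Robust utility maximization in a stochastic factor model.* Statist. Decisions 24, 109–125 (2006).

[8] Huber, P., Strassen, V. *Minimax tests and the Neyman-Pearson lemma for capacities.* Ann. Statist. 1, 251–263 (1973).

[9] Kim, J., Wong, H. Y. *Robust stochastic optimization in diffusion markets.* arXiv:2612.16151 (2026).

[10] Kramkov, D., Schachermayer, W. *The asymptotic elasticity of utility functions and optimal investment in incomplete markets.* Ann. Appl. Probab. 9, 904–950 (1999).

[11] Kramkov, D., Schachermayer, W. *Necessary and sufficient conditions in the problem of optimal investment in incomplete markets.* Ann. Appl. Probab. 13, 1504–1516 (2003).

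[12] Kramkov, D., Sîrbu, M. *Sensitivity analysis of utility-based prices and risk-tolerance wealth processes.* Ann. Appl. Probab. 16, 2140–2194 (2006).

[13] Le Cam, L. *Sufficiency and approximate sufficiency.* Ann. Math. Statist. 35, 1419–1455 (1964).

[14] Revuz, D., Yor, M. *Continuous Martingales and Brownian Motion.* 3rd ed., Springer (1999).

[15] Saha, A., Ramdas, A. *Optimal e-variables under constraints.* arXiv:2604.21680 (2026).

[16] Schied, A. *Optimal investments for robust utility functionals in complete market models.* Math. Oper. Res. 30, 750–764 (2005). Numbered statements refer to the preprint of March 19, 2004.

[17] Schied, A., Wu, C.-T. *Duality theory for optimal investments under model uncertainty.* Statist. Decisions 23, 199–217 (2005).

[18] Žitković, G. *Convex compactness and its applications.* Math. Financ. Econ. 3, 1–12 (2010).
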